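# Sharp Lower Bounds for Smoothing Homotopies in the Lasso Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HOSKY algorithm of Zhao and Huo approaches the Lasso through a sequence of smooth surrogates. Its complexity is $O(\log^2(1/\epsilon))$ as long as the smoothing parameter stays above a constant $\tau$. We determine what happens when $\tau\to0$. We allow the best schedule, the best preconditioner in every stage, and any smoothing kernel whose second derivative decays like $|u|^{-\gamma}$. Each stage is charged the square root of its condition number. With $p$ covariates and coefficients bounded by $B$, the worst-case total cost is $\sqrt p\,(B/\tau)^{|\gamma-2|/2}$ up to logarithmic factors, for $p$ ranging from logarithmic to polynomial in $B/\tau$. A polylogarithmic cost is therefore possible only for $\gamma=2$, the order of the logarithmic barrier. For the HOSKY and pseudo-Huber kernels, $O(\log(1/\epsilon))$ covariates force a cost of $\epsilon^{-1/2+o(1)}$. We also show that HOSKY itself, which uses no preconditioner, can take $\Omega(\epsilon^{-3/2})$ gradient steps with seven covariates.

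## 1 Introduction

A common way to compute the Lasso [3] is to smooth its $\ell_1$ penalty and then remove the smoothing gradually. Zhao and Huo [1] follow this plan in their HOSKY algorithm. Their log-polynomial bound treats the last smoothing parameter $\tau$ as a constant, and they ask whether this condition can be relaxed. We show that it cannot, and we measure how much a better schedule, preconditioner or surrogate can help.

Section 1.1 formulates the problem and Section 1.2 defines the cost of a homotopy. Section 1.3 reviews earlier work and Section 1.4 lists the results.

### 1.1 Problem Formulation

For $y\in\mathbb R^n$, $X\in\mathbb R^{n\times p}$ and $\lambda>0$, let $\widehat\beta$ minimize
$$F(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1 .$$
We study the surrogates
$$F_t(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\lambda a(t)\sum_{i=1}^p t\,\varphi(\beta_i/t),\qquad t>0 .$$
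Write $\langle u\rangle=\max\{1,|u|\}$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\varphi$.

**Condition 1.1.** The kernel $\varphi$ is even and $C^2$, with $\varphi(0)=0$, $\varphi'(+\infty)=1$ and $\varphi''(u)\asymp\langle u\rangle^{-\gamma}$. We call $\gamma>1$ its *order*. The prefactor satisfies $a(t)>0$ and $1-t\le a(t)\le1$.

The surrogate of [1] has order 3. It is given by $a(t)=(\log(1+t)/t)^2$ and
$$\varphi(u)=u^2/3\quad(|u|\le1),\qquad \varphi(u)=|u|-1+\frac1{3|u|}\quad(|u|>1).$$
The pseudo-Huber kernel $\sqrt{1+u^2}-1$ also has order 3, while $|u|-\log(1+|u|)$ has order 2. A general power law for the second derivative is proposed in [1, Section 2.1].

The function $g=1-\varphi'$ is positive and decreasing, with $g(0)=1$ and $g(u)\asymp\langle u\rangle^{1-\gamma}$ for $u\ge0$. Each $F_t$ has a unique minimizer $\beta(t)$. Let $\mathcal P(p,\lambda,L,B)$ be the class of problems with $X^\top X/n\preceq LI$ and $\|\beta(t)\|_\infty\le B$ for all $t>0$.

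### 1.2 A Criterion to Measure the Cost of a Homotopy

On a function with condition number $\kappa$, accelerated gradient descent (AGD) halves its error in $O(\sqrt\kappa)$ steps. This suggests the following charge.

**Criterion 1.2.** For $t'>t$, let $\kappa(t',t)$ be the infimum of those $\kappa$ for which some matrix $P\succ0$ satisfies
$$P\preceq\nabla^2F_t(\beta)\preceq\kappa P\quad\text{for all $\beta$ on the segment from $\beta(t')$ to $\beta(t)$.}$$
A *schedule* is a sequence $t_0>\dots>t_K>0$ with $t_0\ge B$. Its *cost* is $\sum_{k=1}^K\sqrt{\kappa(t_{k-1},t_k)}$. Let $\mathcal C(\tau)$ be the infimum of the costs of schedules with $t_K\le\tau$.

The criterion is generous to the algorithm. The schedule and the preconditioners may depend on the entire path, preconditioning is free, and conditioning is required only on a segment. It is a measure of conditioning and not an oracle model (see Section 5).

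### 1.3 Literature Review

Smoothing followed by AGD goes back to Nesterov [4]. Homotopy and restart variants are faster under growth conditions, with constants that depend on the instance [5, 6]. Pseudo-Huber smoothing is combined with Newton steps in [7].

The closest algorithm to HOSKY is that of Bubeck, Cohen, Lee and Li [2] for $\ell_q$ regression with $1<q<\infty$. After preconditioning, their stages have condition numbers independent of the precision and of the matrix entries. They suspect that the choice of smoothing matters little. The case $q=1$ lies outside their theory.

A kernel of order 2 behaves like the logarithmic barrier, for which $O(\sqrt p\log(1/\epsilon))$ stages are classical [8]. The tail of a kernel of order $\gamma>2$ behaves like the inverse barrier $u^{2-\gamma}$. Den Hertog, Roos and Terlaky [9] analysed inverse barriers for linear programming and obtained upper bounds that are not polynomial in the input length. Our upper bound is a Lasso counterpart of theirs, and it adapts the path-speed argument of [2]. We know of no earlier matching lower bound.

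Regularization paths in $\lambda$ can have exponentially many pieces [10, 11], and central paths can wind exponentially often [12, 13]. The first results concern a different path. The second concern self-concordant barriers, so they remain compatible with a $\log(1/\epsilon)$ bound.

Our construction borrows two ideas. The first is folding with geometrically decreasing weights [15, 16], where the ratio 4 is that of the sawtooth expansion of $x^2$ [17]. The second is the repetition of constraints, which gives a nearly square-root lower bound for the logarithmic barrier in [14].

### 1.4 Our Motivation and Contribution

The constant hidden in the bound of [1] grows like $(B/\tau)^{3/2}$. In view of [2], one could hope to remove it by preconditioning. Put
$$R=\min\Big\{\frac B\tau,\ \Big(\frac B\tau\Big)^{1-1/\gamma}\Big(\frac{LB}\lambda\Big)^{1/\gamma}\Big\}.$$
Our main result is a lower bound of $\sqrt p\,R^{|\gamma-2|/2}$ on the worst-case value of $\mathcal C(\tau)$, up to logarithmic factors. It holds for every prefactor, and it is attained with $a\equiv1$. Table 1 shows the resulting exponents.

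**Table 1.** Worst-case $\mathcal C(\tau)/\sqrt p$ for $a\equiv1$, $\lambda=1$ and polylogarithmic $B$, up to logarithmic factors.

| Kernel | $L$ unrestricted | $L=1$ |
|---|---|---|
| order $\gamma$ | $\tau^{-\lvert\gamma-2\rvert/2}$ | $\tau^{-\lvert\gamma-2\rvert(\gamma-1)/(2\gamma)}$ |
| HOSKY, pseudo-Huber | $\tau^{-1/2}$ | $\tau^{-1/3}$ |
| logarithmic | $1$ | $1$ |

Our second result shows that the exponent $3/2$ hidden in [1] is attained by an actual run of HOSKY.

Section 2 builds the hard instance and Section 3 derives the order of complexity. Section 4 treats HOSKY itself, and Section 5 discusses the scope of the results. The technical proofs are in Appendix A.

## 2 The Proposed Hard Instance

We first describe the idea informally. A coordinate of size $ut$ resists a relative change with a stiffness proportional to $u^2\varphi''(u)\asymp u^{2-\gamma}$. Unless $\gamma=2$, some scales are therefore much stiffer than others. A stiff *driver*, which moves when $t$ changes, can then push a soft *oscillator* through many cycles. Each level of the oscillator doubles the number of cycles and uses up a factor 4 of stiffness. A *guard* makes it expensive to skip the range of $t$ in which this happens.

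### 2.1 Design of Scales

**Condition 2.1.** Put $N=B/\tau$, $\ell=\log N$ and $\gamma_0=\min\{1,\gamma-1\}$. For a sufficiently large constant $C=C(\varphi)$,
$$\ell\ge C,\qquad \tau\le1,\qquad \lambda\le L\min\{1,B\ell^{-C}\},\qquad C\ell\le p\le N^{\gamma_0}.$$

In this section and in Lemmas 3.1 and 3.2, we measure $\beta$ and $t$ in units of $\tau$, and $F$ in units of $\lambda\tau$. This preserves the cost. Now $\tau=\lambda=1$ and the coefficient bound is $N$. It suffices to give the loss a Hessian of norm at most $1/\nu$, where $\nu$ is the value of $\max\{1,\lambda/(L\tau)\}$ in the original units. We have $R=N\nu^{-1/\gamma}$, and the prefactor satisfies $\nu(1-a)\le t$.

Define
$$\delta=\ell^{-2},\quad \Lambda=\delta^{-(\gamma+4)/\gamma_0},\quad s=\Lambda\nu^{1/\gamma},\quad S=N/\Lambda^2,\quad D=\Lambda S,\quad m=\lceil p/\Lambda^4\rceil .$$
The stiff scale $b$ and the soft scale $v$ are $(b,v)=(s,S)$ if $\gamma\ge2$, and $(b,v)=(S,s)$ if $\gamma<2$. Put $\Gamma=mb^{2-\gamma}$.

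Condition 2.1 gives $\nu\le S$, $s\le S$ and $m\le S^{\gamma_0}/\Lambda$. Also $S^{2-\gamma}\le b^{2-\gamma}\le S^{1-\gamma_0}$. These facts and the definition of $s$ give
$$\Gamma\le S/\Lambda,\qquad x^{1-\gamma}\le\delta^{\gamma+4}\min\{1,x/\nu\}\quad\text{for }x\ge s. \tag{1}$$

Let $J$ be the largest integer with
$$4^J\le\delta^{\gamma+2}m(b/v)^{2-\gamma}=\delta^{\gamma+2}m(R/\Lambda^3)^{|\gamma-2|}. \tag{2}$$
Then $J\lesssim\ell$. We assume $J\ge1$ for now. For $0\le j\le J$ put
$$M_j=\min\{4^{J-j}v,S\},\qquad W_j=\delta^{-\gamma-1}4^{J-j}v^{2-\gamma},\qquad U_j=4(J+1-j)W_j,$$
and put $U_{J+1}=0$. By (2), $W_0\le\delta\Gamma$.

### 2.2 Design of the Model Matrix

The instance has free variables $z_0,\dots,z_J,\zeta$. A *form* is an affine function of them. A *pair* $(x,c)$, with $0\le c\le1/2$, consists of the two forms $x$ and $D-(1-c)x$.

Given a list of pairs, we define an affine subspace $\mathcal A\subset\mathbb R^p$. Each form $x$ gets two *twin* coordinates, constrained only by $\xi_i+\xi_{i'}=2(x+\nu)$. All remaining coordinates are *fixed* at $\xi_i=\nu/2$.

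Let $\Pi$ be the orthogonal projector whose kernel is the direction space of $\mathcal A$. Take $n=p$, $X=\sqrt{p/\nu}\,\Pi$ and $y=X\xi$ for any $\xi\in\mathcal A$. The loss is then $\operatorname{dist}(\beta,\mathcal A)^2/(2\nu)$.

Minimizing $F_t$ is equivalent to minimizing $\sum_iE_t(\xi_i)$ over $\mathcal A$, where
$$E_t(\xi)=\min_{\beta\in\mathbb R}\Big\{\frac{(\beta-\xi)^2}{2\nu}+at\varphi(\beta/t)\Big\}.$$
This function is even and strictly convex, with $E_t(0)=0$. In particular, twins agree at the optimum.

Let $\psi_t(x)$ be the minimizing $\beta$ for $\xi=x+\nu$, and put $G_t(x)=g(\psi_t(x)/t)$. Then $G_t$ is positive and decreasing, $E_t'(x+\nu)=a(1-G_t(x))$, and
$$\psi_t(x)=x+\nu(1-a)+\nu aG_t(x). \tag{3}$$
The coordinates of $\beta(t)$ that belong to a form $x$ equal $\psi_t(x)$. Here $x$ is evaluated at the minimizer $(z(t),\zeta(t))$ of
$$\Phi_t=a^{-1}\sum_{\text{forms }x}E_t(x+\nu).$$
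The contribution of a pair $(x,c)$ to $\Phi_t$ has derivative
$$c-G_t(x)+(1-c)\,G_t\big(D-(1-c)x\big) \tag{4}$$
with respect to $x$. Thus a pair acts as a linear cost $cx$ together with a soft constraint $x\ge0$.

We call a twin coordinate *$j$-loose* at $t$ if $\beta_i(t)\ge\delta M_j$. We call it *$j$-tight* at $t$ if $M_j\,g(\beta_i(t)/t)\ge W_j$.

### 2.3 Design of the Driver, the Oscillator and the Guard

A *driver* on a variable $z$ consists of the pairs
$$\big((8z+4)b,\ g(b)\big)\qquad\text{and}\qquad\big(D/2+S(z-1),\ 0\big).$$
For $t\le8$, the first pair holds $8z+4$ near $t$. The second keeps $z$ under control when $t$ is large. Let $\Delta_t(z)$ be the derivative of one driver's contribution to $\Phi_t$. It increases with $z$.

**Lemma 2.2 (Driver).**

(a) If $t\le8$, $z\le1$ and $8z+4\ge t+\frac12$, then $\Delta_t(z)\gtrsim b^{2-\gamma}$.

(b) If $t\le8$ and $z=-1$, or if $5\le t\le8$ and $z\le0$, then $-\Delta_t(z)\gtrsim b^{2-\gamma}$.

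(c) If $t\ge8$, then $\Delta_t(3/8)<0$.

*Proof.* See A.2.

The *oscillator* consists of $m$ drivers on $z_0$ and, for $1\le j\le J$, the two pairs $(M_j\sigma_j^\pm,c_j)$, where
$$\sigma_j^\pm=z_j+1-\delta\mp\rho z_{j-1},\qquad \rho=2-2\delta,\qquad c_j=(J-j+\tfrac32)W_j/M_j .$$
It makes $z_0,z_1,\dots,z_J$ an approximate orbit of the map $z\mapsto2|z|-1$.

**Lemma 2.3 (Oscillator).** Let $t\le8$. Then $z(t)\in(-1,1)^{J+1}$. For each $j\ge1$,
$$\big|z_j(t)+1-\delta-\rho|z_{j-1}(t)|\big|<\delta,$$
and the coordinates of the smaller of the forms $M_j\sigma_j^\pm$ are $j$-tight. Moreover, $z_0(t)>0$ if $5\le t\le8$, and $z_0(t)<-1/4$ if $t\le1$.

*Proof.* See A.3.

The *guard* consists of $m$ drivers on $\zeta$ and the pair $(M_0(\zeta-\frac14),0)$.

**Lemma 2.4 (Guard).** The coordinates of the form $M_0(\zeta-\frac14)$ are $0$-loose for $t\ge8$ and $0$-tight for $t\le5$.

*Proof.* See A.4.

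### 2.4 Summary of the Instance

The instance consists of the oscillator, the guard and the fixed coordinates. The first two use $16m+8J+4\le p/2$ coordinates, so at least half of the coordinates are fixed.

**Lemma 2.5.** We have $\|\beta(t)\|_\infty\le N$ for all $t>0$, and $F(\beta(t))-F(\widehat\beta)\gtrsim p$ for all $t\ge1$.

*Proof.* See A.5.

## 3 Order of Complexity of Smoothing Homotopies

We bound the cost of one stage first, and then the cost of a schedule.

**Lemma 3.1 (Cost of one stage).** Let $t\le8$ and $t'>t$. If a twin coordinate is $j$-loose at $t'$ and $j$-tight at $t$, then $\kappa(t',t)\ge4^{J-j+1}$.

**Lemma 3.2 (Cost of a schedule).** Every schedule with $t_K\le1$ has cost at least $2^{J-4}$.

*Proofs.* See A.6.

We now return to the original units.

**Theorem 3.3 (Main theorem).** Under Conditions 1.1 and 2.1, there is a problem in $\mathcal P(p,\lambda,L,B)$ with $n=p$ such that
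$$\mathcal C(\tau)\ \ge\ \frac{\sqrt p\;R^{|\gamma-2|/2}}{\log^{C}(B/\tau)},$$
and $F(\beta(t))-F(\widehat\beta)\gtrsim\lambda p\tau$ for every $t\ge\tau$.

*Proof.* Both $\Lambda$ and $1/\delta$ are powers of $\ell$, so the definition of $J$ gives $2^{J}\ge\sqrt p\,R^{|\gamma-2|/2}\ell^{-O(1)}$. If $J\ge1$, apply Lemmas 2.5 and 3.2. If $J\le0$, the claimed bound is at most 1, which is the least cost of any stage. In that case a problem with only fixed coordinates suffices. ∎

**Theorem 3.4 (Matching upper bound).** Let $a\equiv1$, $\lambda\le LB$ and $\tau\le B/2$. Every problem in $\mathcal P(p,\lambda,L,B)$ satisfies
$$\mathcal C(\tau)\lesssim\sqrt p\;R^{|\gamma-2|/2}\log(B/\tau).$$
If $\gamma\ge2$, then also $F(\beta(\tau))-F(\widehat\beta)\lesssim\lambda p\tau$.

*Proof.* See A.7.

**Corollary 3.5.** For small $\epsilon$ there are problems with $p=O(\log(1/\epsilon))$ on which every schedule with $F(\beta(t_K))-F(\widehat\beta)\le\epsilon$ costs, up to logarithmic factors, at least

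1. $\epsilon^{-|\gamma-2|/2}$, with $\lambda=B=1$ and $L=1/\epsilon$;
2. $\epsilon^{-|\gamma-2|(\gamma-1)/(2\gamma)}$, with $\lambda=L=1$ and $B=\log^{O(1)}(1/\epsilon)$.

For $\gamma\ge2$ and $a\equiv1$, both exponents are sharp.

*Proof.* Apply Theorem 3.3 with $\tau=\epsilon$ and $p=\lceil C\ell\rceil$. In case 2 take $B=\log^{C+1}(1/\epsilon)$. The gap exceeds $\epsilon$ for $t\ge\tau$, so $t_K<\tau$. For sharpness, apply Theorem 3.4 with $\tau\asymp\epsilon/p$. ∎

## 4 An Example for HOSKY Itself

HOSKY uses the schedule $t_k=t_0(1-h)^k$. In the analysis of [1], $L_k$ and $\mu_k$ are smoothness and strong convexity constants of $F_{t_k}$, with all coordinates bounded by $B$. We take the best such constants on $[-B,B]^p$, and put $\alpha_k=\sqrt{\mu_k/L_k}$ and $q=(1-\alpha_k)/(1+\alpha_k)$.

Eliminating the auxiliary sequence from the AGD scheme of [1, Appendix B] gives the inner loop
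$$\bar\beta_i=\beta_i+q(\beta_i-\beta_{i-1}),\qquad \beta_{i+1}=\bar\beta_i-\nabla F_{t_k}(\bar\beta_i)/L_k,\qquad\beta_{-1}=\beta_0=\beta^{(k-1)},$$
where $i$ counts iterations. The outer iterate $\beta^{(k)}$ is the first $\beta_i$ with
$$F_{t_k}(\beta_i)-\min F_{t_k}<\widetilde\epsilon_k:=\frac{\lambda p}{3B}\log^2(1+t_k).$$

**Theorem 4.1.** Fix $h\in(0,1)$ and $B\ge500/h^2$, and let $t_0=3$ as in the experiments of [1]. For every sufficiently small $\epsilon$, there is a problem with $n=p=7$, $\lambda=1$, $\|X^\top X/n\|=1$ and $F(0)\le15$ such that:

1. all outer iterates lie in $[-B,B]^7$;
2. HOSKY performs $\Omega(\epsilon^{-3/2})$ inner iterations before an outer iterate satisfies $F(\beta^{(k)})-F(\widehat\beta)\le\epsilon$.

The implied constant depends only on $h$ and $B$.

*Proof.* See A.8.

This is the exponent obtained by putting $\tau\asymp\epsilon$ into the proof in [1]. On the same problem, ISTA and FISTA started at the origin need $O(1/\epsilon)$ and $O(1/\sqrt\epsilon)$ steps [18].

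## 5 Discussion

The restriction of [1] to a warm-up stage is necessary. Preconditioning lowers the exponent of $1/\tau$ in the cost, but it cannot remove it. Among kernels with a power-law second derivative, only a change to order 2 does so. That choice gives the interior-point count $\sqrt p\log(B/\tau)$, and Theorem 3.3 shows that no such kernel improves the factor $\sqrt p$ by more than logarithms. So for the $\ell_1$ penalty the choice of smoothing decides the complexity.

Theorem 3.3 concerns homotopies whose stages end on or near the path. Its proof is unchanged if each coordinate of each $\beta(t_k)$ is multiplied by an arbitrary factor in $[1/2,2]$, since Lemma 3.1 has a factor $1/\delta$ to spare. It does not cover methods that leave the path, or inner solvers that do better than their condition number predicts. Theorem 4.1 counts actual iterations, but only for the parameter choices of Section 4. As usual for worst-case bounds, both instances depend on the target precision.

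## References

[1] Y. Zhao, X. Huo. Accelerate the warm-up stage in the Lasso computation via a homotopic approach. arXiv:2010.13934.

[2] S. Bubeck, M. B. Cohen, Y. T. Lee, Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. arXiv:1711.01328.

[3] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* 58, 1996.

[4] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[5] Y. Xu, Y. Yan, Q. Lin, T. Yang. Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. arXiv:1607.03815.

[6] Y. Wu, B. Grimmer. A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502.

[7] K. Fountoulakis, J. Gondzio. A second-order method for strongly convex $\ell_1$-regularization problems. *Math. Program.* 156, 2016.

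[8] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[9] D. den Hertog, C. Roos, T. Terlaky. Inverse barrier methods for linear programming. *RAIRO Oper. Res.* 28, 135–163, 1994.

[10] B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.

[11] J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. arXiv:1205.0079.

[12] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig. Log-barrier interior point methods are not strongly polynomial. arXiv:1708.01544.

[13] X. Allamigeon, S. Gaubert, N. Vandame. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186.

[14] A. Deza, E. Nematollahi, T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.* 113, 2008.

[15] V. Klee, G. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.

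[16] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

[17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[18] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

## Appendix A. Proofs

Sections A.1–A.6 use the rescaled units. Since $\ell$ is large, a factor $O(1/\ell)$ absorbs any constant.

### A.1 Basic Estimates

Equation (3) and $0\le\nu(1-a)\le t$ give
$$x\le\psi_t(x)\le x+t+\nu G_t(x),\qquad\text{and hence}\qquad G_t(x)\le g(x/t). \tag{5}$$
Two consequences are
$$G_t(x)\ge\min\{1,|x|/(2\nu)\}\qquad\text{if }x\le-2t, \tag{6}$$
$$\psi_t(x)/t\le0.9b\qquad\text{if }t\ge1\text{ and }x/t\le7b/8. \tag{7}$$
For (6), either $\psi_t(x)\le0$ and so $G_t(x)\ge1$, or $0<x+t+\nu G_t(x)$. If (7) failed, then $G_t(x)\le g(0.9b)$. Then (5) and (1) would give
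$$\psi_t(x)/t\le7b/8+1+\nu g(0.9b)=7b/8+O(\delta b),$$
a contradiction.

Let $t\le8$ and let the variables lie in $[-1,1]$. The first form of every pair then has $|x|\le3D/4$. By (5), the last term of (4) is positive and $O(D^{1-\gamma})$.

Finally, for $t\le8$ and $0\le j\le J$, we claim
$$M_jG_t(\delta M_j)<W_j,\qquad M_jG_t(-\delta M_j)>U_j,\qquad U_j\le M_j/2. \tag{8}$$
The first inequality holds because
$$M_j\,g(\delta M_j/8)\lesssim\delta^{1-\gamma}M_jv^{1-\gamma}\le\delta^2W_j .$$
For the other two, note that $\delta M_j\ge16$. By (6), it suffices to show that
$$U_j/M_j<\tfrac12\min\{1,\delta M_j/(2\nu)\}.$$
If $M_j=S$, the right side is at least $\delta/4$, while $U_j/M_j\lesssim\ell\delta\Gamma/S\le\ell\delta/\Lambda$. If $M_j=4^{J-j}v$, then (1) gives
$$U_j/M_j\lesssim\ell\delta^{-\gamma-1}v^{1-\gamma}\le\ell\delta^3\min\{1,M_j/\nu\}.$$
This proves (8). It also shows that $c_j\le1/2$, as required of a pair.

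### A.2 Proof of Lemma 2.2

For $t\le8$ and $|z|\le1$, (4) gives
$$\Delta_t(z)=8b\big[g(b)-G_t((8z+4)b)\big]+O(SD^{1-\gamma}).$$
The error is negligible, since $SD^{1-\gamma}=\Lambda^{1-\gamma}S^{2-\gamma}\le\delta b^{2-\gamma}$. By Condition 1.1, both $g(b)-g(17b/16)$ and $g(0.9b)-g(b)$ are $\asymp b^{1-\gamma}$.

(a) By (5), $G_t((8z+4)b)\le g(17b/16)$.

(b) At $z=-1$, (6) and (1) give $G_t(-4b)\ge\min\{1,b/\nu\}\ge b^{1-\gamma}/\delta$. For $5\le t\le8$, (7) gives $G_t(4b)\ge g(0.9b)$. This settles $z=0$, and monotonicity settles $z\le0$.

(c) In the second pair, $x<D-x$, so (4) is negative. For the first pair, put $c=g(b)$ and
$$\eta_1=\psi_t(7b)/t,\qquad \eta_2=\psi_t(D-7(1-c)b)/t .$$
Then (4) equals $\varphi'(\eta_1)-(1-c)\varphi'(\eta_2)$. We have $0<t\eta_1\le7b+\nu\le8S$ and $t\eta_2\ge D/2$, so $\eta_2\ge\Lambda\eta_1/16$. Also $\eta_1\le0.9b$ by (7).

If $\eta_1\ge1$, then $g(\eta_2)=O(\delta)g(\eta_1)$. So (4) is at most $g(b)-(1-O(\delta))g(0.9b)$, which is negative.

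If $\eta_1<1$, then $\varphi'(2\eta_1)-\varphi'(\eta_1)\gtrsim\eta_1\gtrsim\varphi'(2\eta_1)$. So $\varphi'(\eta_1)/\varphi'(\eta_2)$ is at most a constant smaller than 1. Since $c=O(\delta)$, (4) is again negative. ∎

### A.3 Proof of Lemma 2.3

The function $\Phi_t$ is a sum of a function of $z$ and a function of $\zeta$. Let $z$ minimize the first over the cube $[-1,1]^{J+1}$. We show that $z$ is interior, so that $z=z(t)$ by convexity.

Put $Q_j^\pm=M_jG_t(M_j\sigma_j^\pm)>0$ and $Q_j=Q_j^++Q_j^-$, with $Q_{J+1}^\pm=0$. The definitions give
$$2c_jM_j=2U_{j+1}+3W_j,\qquad U_j=4U_{j+1}+4W_j .$$
For $j\ge1$, (4) yields
$$\partial_j\Phi_t=2U_{j+1}+3W_j-Q_j+\rho(Q_{j+1}^+-Q_{j+1}^-)+O(M_jD^{1-\gamma}).$$
The error has absolute value at most $W_j$, because $M_jD^{1-\gamma}\le4^{J-j}v^{2-\gamma}=\delta^{\gamma+1}W_j$.

We use downward induction on $j$. Suppose $Q_{j+1}\le U_{j+1}$, which holds for $j=J$. Then
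$$2W_j-Q_j\le\partial_j\Phi_t\le U_j-Q_j .$$

- If $z_j=1$, both $\sigma_j^\pm$ are at least $\delta$. By (8), $Q_j<2W_j$, so $\partial_j\Phi_t>0$.
- If $z_j=-1$, one of $\sigma_j^\pm$ is at most $-\delta$. By (8), $Q_j>U_j$, so $\partial_j\Phi_t<0$.

Both cases contradict minimality. Hence $|z_j|<1$ and $\partial_j\Phi_t=0$. This gives $2W_j\le Q_j\le U_j$ and continues the induction.

The smaller of $\sigma_j^\pm$ is $z_j+1-\delta-\rho|z_{j-1}|$. It corresponds to the larger of $Q_j^\pm$, which lies in $[W_j,U_j]$. So its coordinates are $j$-tight, and by (8) it lies in $(-\delta,\delta)$.

Finally, $\partial_0\Phi_t=m\Delta_t(z_0)+O(U_1)$, and $U_1=JW_0\lesssim\Gamma/\ell$. In the cases of Lemma 2.2(a) and (b), the drivers therefore determine the sign of $\partial_0\Phi_t$, and minimality excludes each case. Thus $z_0>-1$ and $8z_0+4<t+\frac12$, and $z_0>0$ when $t\ge5$. The remaining claims follow. ∎

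### A.4 Proof of Lemma 2.4

Let $t\ge8$. At $\zeta=3/8$ the drivers have negative derivative by Lemma 2.2(c). So does the last pair, since its first form is less than $D/2$. Hence $\zeta(t)>3/8$. By (5), the coordinates in question are at least $M_0/8\ge\delta M_0$.

Let $t\le5$. For $\frac14-\delta\le\zeta\le1$, Lemma 2.2(a) and $W_0\le\delta\Gamma$ give
$$\partial_\zeta\Phi_t>W_0-M_0G_t\big(M_0(\zeta-\tfrac14)\big).$$
By (8) this is positive at $\zeta=1$, so $\zeta(t)<1$. If $\zeta(t)\ge\frac14-\delta$, tightness follows from $\partial_\zeta\Phi_t=0$. Otherwise it follows from the second inequality in (8). ∎

### A.5 Proof of Lemma 2.5

The function $E_t$ is even, and it is increasing and superadditive on $[0,\infty)$. Therefore
$$\sum_iE_t(\xi_i)\le\sum_iE_t(\xi_i^\circ)\quad\text{implies}\quad\|\xi\|_\infty\le\|\xi^\circ\|_1. \tag{9}$$
Let $\Psi$ be the contribution of one driver to $\Phi_t$, and let $z^\circ$ minimize it. Applying (9) to $\Psi(z^\circ)\le\Psi(0)$ gives $S|z^\circ|\lesssim D$. So every form of the oscillator is $O(D)$ at the point $(z^\circ,0,\dots,0)$.

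Write the oscillator's contribution as $m\Psi(z_0)+\Theta(z)$. Optimality of $z(t)$ and $\Psi(z_0(t))\ge\Psi(z^\circ)$ give
$$\Psi(z_0(t))+\Theta(z(t))\le\Psi(z^\circ)+\Theta(z^\circ,0,\dots,0).$$
Each side has $O(J)$ terms. By (9), $|\beta_i(t)|\le|\xi_i|\lesssim JD=JN/\Lambda$, so $|\beta_i(t)|\le N$. The same argument covers the guard. A fixed coordinate is at most $\nu/2\le N$.

Each fixed coordinate is a separate Lasso problem, with objective $(\beta-\nu/2)^2/(2\nu)+|\beta|$. Its minimizer is 0, and its gap at $\beta$ is at least $|\beta|/2$. Its path solves $\beta+\nu a\varphi'(\beta/t)=\nu/2$. So either $\beta\ge\nu/4$ or $\varphi'(\beta/t)\ge1/4$. For $t\ge1$, both cases give $\beta\gtrsim1$. Summing over the fixed coordinates proves the second claim. ∎

### A.6 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Let $i,i'$ be the twins and put $d=e_i-e_{i'}$. Then $Xd=0$. The twins agree along the segment, so there
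$$d^\top\nabla^2F_t(\beta)\,d=(2a/t)\,\varphi''(\beta_i/t).$$
Whatever $P$ is, $\kappa(t',t)$ is at least the ratio of any two values of this quantity.

On the segment, $\beta_i/t$ takes the values $\eta'=\beta_i(t')/t\ge\delta M_j/8$ and $\eta=\max\{0,\beta_i(t)/t\}$. Tightness and $W_j\le M_j$ give
$$g(\eta)\ge W_j/M_j\ge v^{1-\gamma}.$$
Hence $\langle\eta\rangle\lesssim v$, and $\varphi''(\eta)\asymp g(\eta)/\langle\eta\rangle\gtrsim W_j/(M_jv)$. Since $\varphi''(\eta')\lesssim(\delta M_j)^{-\gamma}$,
$$\kappa(t',t)\gtrsim\delta^\gamma W_jM_j^{\gamma-1}/v\ \ge\ \delta^\gamma W_jv^{\gamma-2}=4^{J-j}/\delta .$$
The factor $1/\delta$ absorbs the constants. ∎

*Proof of Lemma 3.2.* Let $k_0\ge1$ be the first index with $t_{k_0}<8$. If $t_{k_0}\le5$, Lemmas 2.4 and 3.1 show that this one stage costs at least $2^{J+1}$. So assume $5<t_{k_0}<8$.

Write $z^k=z(t_k)$, and let $T(k,k')$ be the cost of the stages from $t_k$ to $t_{k'}$. We claim that, for $k_0\le k\le k'\le K$ and $0\le j\le J$,
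$$|z_j^k-z_j^{k'}|\le(2/\rho)^{J-j}\big[2^{j+1-J}T(k,k')+4(J-j)\delta\big]. \tag{10}$$
For $j=J$ this holds because $|z_J|<1$ and each stage costs at least 1.

Assume (10) at level $j\ge1$. By Lemma 2.3,
$$\big||z_{j-1}^k|-|z_{j-1}^{k'}|\big|\le\big(|z_j^k-z_j^{k'}|+2\delta\big)/\rho . \tag{11}$$
If $z_{j-1}^kz_{j-1}^{k'}\ge0$, then (11) gives (10) at level $j-1$. Otherwise choose $r\in[k,k')$ with $z_{j-1}^rz_{j-1}^{r+1}\le0$. There are two cases.

*Case 1: $|z_{j-1}^r|\ge\delta$.* By symmetry, suppose $z_{j-1}^r\ge\delta$ and $z_{j-1}^{r+1}\le0$. At $t_r$ we have $\sigma_j^-=\sigma_j^++2\rho z_{j-1}^r\ge\delta$. By (5), the coordinates of $M_j\sigma_j^-$ are $j$-loose. At $t_{r+1}$ we have $\sigma_j^-\le\sigma_j^+$, so they are $j$-tight. Lemma 3.1 gives $T(k,k')\ge2^{J-j+1}$. The right side of (10) at level $j-1$ is then at least 2, so (10) holds.

*Case 2: $|z_{j-1}^r|<\delta$.* Apply (11) to $(k,r)$ and to $(r,k')$. This gives
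$$|z_{j-1}^k|+|z_{j-1}^{k'}|\le2\delta+\big(|z_j^k-z_j^r|+|z_j^r-z_j^{k'}|+4\delta\big)/\rho .$$
Now use (10) twice, together with $T(k,r)+T(r,k')=T(k,k')$. The right side is at most
$$(2/\rho)^{J-j+1}\big[2^{j-J}T(k,k')+4(J-j+1)\delta\big],$$
which is (10) at level $j-1$.

This proves the claim. By Lemma 2.3, $z_0^{k_0}-z_0^K>1/4$. Since $J\delta=O(1/\ell)$, (10) at level 0 gives $2^{1-J}T(k_0,K)\ge1/8$. ∎

### A.7 Proof of Theorem 3.4

Let $\tau\le t\le B$. Put $A=X^\top X/n$, $u=\beta(t)/t$ and $H=\operatorname{diag}(H_i)$, where $H_i=(\lambda/t)\varphi''(u_i)$. The path is $C^1$ by the implicit function theorem. Let a dot denote $d/d\log t$. Differentiating the optimality condition gives
$$A\dot\beta+H(\dot\beta-\beta)=0,\qquad \dot\beta-\beta=t\dot u .$$
So $\dot\beta$ minimizes $d^\top Ad+(d-\beta)^\top H(d-\beta)$ over $d$. Call the minimum $Q$. Testing with $d_i=\beta_i$ when $H_i>L$, and $d_i=0$ otherwise, gives
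$$Q\le\sum_i\min\{L,H_i\}\beta_i^2 .$$
We also have $H_i(t\dot u_i)^2\le Q$ and $(H_it\dot u_i)^2=(A\dot\beta)_i^2\le LQ$. Together these give
$$(H_it\dot u_i)^2\le\min\{L,H_i\}\,Q .$$

Put $w=\max\{1,\lambda/(Lt)\}^{1/\gamma}$ and $r_i=\max\{w,|u_i|\}$. Then $\min\{L,H_i\}\asymp(\lambda/t)r_i^{-\gamma}$. All $r_i$ lie in $[w,B/t]$. The ratio of the endpoints of this interval is at most $R$, because $tw$ increases with $t$. Using $\langle u_i\rangle\le r_i$ and $\gamma>1$, we obtain
$$\Big(\frac{\dot u_i}{\langle u_i\rangle}\Big)^2\lesssim\langle u_i\rangle^{2\gamma-2}r_i^{-\gamma}\sum_kr_k^{2-\gamma}\le r_i^{\gamma-2}\sum_kr_k^{2-\gamma}\le pR^{|\gamma-2|}=:V^2 .$$

Take $t_k=\max\{\tau,Be^{-k/V}\}$. In one stage, each $\operatorname{arsinh}u_i$ changes by $O(1)$ and $t$ changes by a factor of at most $e$. So each $\langle\beta_i/t_k\rangle$ varies by a bounded factor along the segment, and $\kappa(t_{k-1},t_k)=O(1)$. There are $\lceil V\log(B/\tau)\rceil$ stages, which proves the bound on the cost.

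Finally, the gradient of the loss at $\beta(t)$ has entries $-\lambda\varphi'(u_i)$. Convexity of the loss and $|\varphi'|\le1$ give
$$F(\beta(t))-F(\widehat\beta)\le\lambda t\sum_i|u_i|\,g(|u_i|).$$
This is $O(\lambda pt)$ when $\gamma\ge2$. ∎

### A.8 Proof of Theorem 4.1

Constants in this proof may depend on $h$ and $B$. Let $k$ be the last index with $t_k>60\epsilon$. Put $t=t_k\asymp\epsilon$ and $t'=t_{k-1}$. The plan is to excite two lightly damped modes whose frequencies have ratio 2, so that they are never small at the same time.

**The instance.** Define
$$L_k=1+\frac{2a(t)}{3t},\qquad \mu_k=\frac{2a(t)t^2}{3B^3},\qquad \alpha=\sqrt{\mu_k/L_k}\asymp t^{3/2}.$$
Put $\omega_0=0$. For $j=1,2$ put
$$\theta_j=jt^{3/4},\qquad \omega_j=L_k\big(1-(1-\alpha^2)\cos^2\theta_j\big)\asymp t^{1/2}.$$
For $j=0,1,2$, choose a unit vector $d_j\in\mathbb R^2$ with $d_j^\top\mathbf 1=\sqrt{\omega_j}$, and let $A_j=I-(1-\omega_j)d_jd_j^\top$.

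The loss is a sum over three blocks of two coordinates and one single coordinate. The blocks contribute
$$\tfrac12\big\|A_j^{1/2}(\beta-\mathbf 1)-(A_j^{1/2})^{\dagger}\mathbf 1\big\|_2^2=\tfrac12(\beta-\mathbf 1)^\top A_j(\beta-\mathbf 1)-\mathbf 1^\top\beta+\text{const},$$
and the single coordinate contributes $\frac12(\beta-\frac12)^2$.

The extreme eigenvalues of $X^\top X/n$ are 0 and 1. So $L_k$ and $\mu_k$ are indeed the constants of Section 4. Also $F(0)\le\frac32(\sqrt2+\sqrt3)^2+\frac18\le15$.

**The outer iterates.** For every $r$, the stopping rule gives $F_{t_r}(\beta^{(r)})\le16$. Since $\varphi(u)\ge|u|-1$, all coordinates of $\beta^{(r)}$ are at most $3+16/a(3)<B$ in absolute value.

In the single coordinate, the surrogate minus its value at 0 is at least $-|\beta|/2$. Since $\varphi(u)\le u^2/3$, the minimum of this difference is at most
$$-\frac{3t_r}{8(3t_r+2)}\le-\frac{t_r}{30}.$$
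As $\widetilde\epsilon_r\le t_r/60$, this coordinate of $\beta^{(r)}$ satisfies $|\beta|/2\ge t_r/60$. Its Lasso gap is at least $|\beta|/2$. Hence $F(\beta^{(r)})-F(\widehat\beta)>\epsilon$ for all $r\le k$, and stage $k$ must be completed.

**The start of stage $k$.** Work in block $j\in\{1,2\}$. The point $\mathbf 1+(1-a(t))A_j^{-1}\mathbf 1$ equals $\mathbf 1+O(t^{3/4})$, and the gradient of $F_t$ there is $O(t^2)$. By $\omega_j$-strong convexity, this point is within $O(t^{3/2})$ of $\beta(t)$. The same holds with $t'$ in place of $t$. Since $a(t)-a(t')=ht'+O(t^2)$,
$$\beta(t')-\beta(t)=ht'A_j^{-1}\mathbf 1+O(t^{3/2}).$$
The error $\eta=\beta^{(k-1)}-\beta(t')$ satisfies $\eta^\top A_j\eta\le2\widetilde\epsilon_{k-1}\le(ht'/4)^2$.

Let $e_i=\beta_i-\beta(t)$ be the error after $i$ inner iterations. Since $d_j^\top A_j^{-1}\mathbf 1=\omega_j^{-1/2}$, we get
$$ht'/2\le\sqrt{\omega_j}\,d_j^\top e_0\le2ht' . \tag{12}$$
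The component of $e_0$ orthogonal to $d_j$ is $O(t)$. Hence $\|e_0\|_2\le2d_j^\top e_0=O(t^{3/4})$.

**The inner loop.** Near $\mathbf 1$, the Hessian of the penalty is $O(t^2)$. As long as the errors have norm at most $1/10$,
$$e_{i+1}=(I-A_j/L_k)\big((1+q)e_i-qe_{i-1}\big)+O(t^3)\max\{\|e_i\|_2,\|e_{i-1}\|_2\}.$$

First drop the last term. For an eigenvalue $\omega$ of $A_j$, the characteristic roots are $(1-\alpha)\cos\theta\cdot e^{\pm\mathrm i\theta}$, where
$$\cos^2\theta=\frac{1-\omega/L_k}{1-\alpha^2}.$$
Here $\theta=\theta_j$ for $\omega=\omega_j$, and $\theta\ge\theta_j$ for $\omega=1$. Since $e_{-1}=e_0$, after $i$ steps the corresponding component is multiplied by
$$\big((1-\alpha)\cos\theta\big)^i\big(\cos i\theta+\alpha\cot\theta\,\sin i\theta\big),\qquad \alpha\cot\theta=O(t^{3/4}).$$

Now restore the last term. Both roots lie in the unit disc, so a perturbation grows by a factor of at most $i+1$ in $i$ steps. Let $T=ct^{-3/2}$ for a small constant $c>0$. By induction on $i\le T$, we have $\|e_i\|_2\le3\|e_0\|_2$, and $e_i$ differs from the linear solution by $O(T^2t^3)\|e_0\|_2=O(c^2)\|e_0\|_2$.

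Moreover, $((1-\alpha)\cos\theta_j)^i=1-O(c)$ for $i\le T$. Therefore
$$d_j^\top e_i=\big(\cos i\theta_j+O(c)+O(t^{3/4})\big)\,d_j^\top e_0\qquad(i\le T).$$

For every real $x$, $\max\{|\cos x|,|\cos2x|\}\ge1/2$. So at each step $i\le T$, one of the two blocks has $|d_j^\top e_i|\ge d_j^\top e_0/4$. By (12),
$$F_t(\beta_i)-\min F_t\ \ge\ \tfrac12\omega_j(d_j^\top e_i)^2\ \ge\ \frac{h^2t^2}{128}\ >\ \frac{7t^2}{3B}\ \ge\ \widetilde\epsilon_k .$$
Stage $k$ therefore lasts more than $T\asymp\epsilon^{-3/2}$ iterations. ∎
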